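\documentclass[10pt,english,conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage{framed}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\compl}[1]{\overline{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\lind}{lind}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\title{Shortened Index Codes via a Tur\'an Problem for Antiflags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebrahimi and Jafari Siavoshani \cite{EJ1,EJ2} constructed a vertex-transitive digraph $H_k^q$ that is universal for scalar linear index codes of length $k$ over $\F_q$. We use it to study the following question. If such a code serves every receiver, what fraction of the receivers can always be served with only $j\le k$ transmissions? The shorter code may be non-linear and may use any alphabet.

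Restricting the given code to a random subspace serves a fraction $(q^j-1)/(q^k-1)$. We prove that this is exactly the best possible guarantee when $q=2$. It is also the best possible, for every $k\ge j$, when $j\ge3$ and $(q,j)$ lies outside a finite set, which we do not determine. For all parameters it is within a factor $q-1$ of the optimum. The condition $j\ge 3$ cannot be dropped: for large $q$ and $k\ge3$, a larger fraction can be guaranteed when $j=1$ or $j=2$.

The upper bounds come from a Tur\'an-type theorem. In the two exact ranges above, the largest vertex set of $H_k^q$ that contains no acyclic set of size $j+1$ has $\frac{q^j-1}{q-1}q^{k-1}$ elements. In the second range we also find all extremal sets.
\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{BK,BBJK}, a sender broadcasts to several receivers, each of which wants one message and already holds some of the others. An instance is described by a digraph $G$, and $\lind_q(G)$ is the least length of a scalar linear code for it over $\F_q$. Ebrahimi and Jafari Siavoshani \cite{EJ1} proved that $\lind_q(G)\le k$ precisely when the complement $\compl G$ has a homomorphism to $\compl{H_k^q}$. The vertices of $H_k^q$ are the \emph{antiflags}, that is, the non-incident point--hyperplane pairs, of the projective space of $\F_q^k$. An undirected counterpart was studied earlier in \cite{Peeters,CH}.

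In \cite{EJ2}, the same authors showed that $H_k^q$ is vertex-transitive. They deduced lower bounds on $\lind_q(G)$ from the number $N(\compl{H_k^q},K)$, which is the largest order of an induced subgraph of $\compl{H_k^q}$ with a homomorphism to $K$. They estimated this number from below for complete graphs $K$.

The choice $K=\compl{H_j^q}$ has a meaning of its own: it counts the receivers that $j$ linear transmissions can serve. This suggests our question. Suppose that $\lind_q(G)\le k$, but the channel allows only $j$ transmissions. What fraction of the receivers can we promise to serve, if we may design a completely new code?

An averaging argument gives the fraction
\begin{equation}\label{eq:fraction}
\frac{q^j-1}{q^k-1}.
\end{equation}
One might expect to do much better, since non-linear codes, and linear codes over other fields, can be far shorter than linear codes over $\F_q$ \cite{LS}. We show that \eqref{eq:fraction} is nevertheless optimal for $q=2$ and within a factor $q-1$ of optimal in general (Theorem~\ref{thm:all}). For $j\ge3$ it is exactly optimal for all $k\ge j$, apart from finitely many pairs $(q,j)$ (Theorem~\ref{thm:exact}). For $j\le2$, $k\ge3$ and large $q$ it is not optimal (Theorem~\ref{thm:small}). The upper bounds apply to all codes because we find large acyclic sets inside \emph{every} large vertex set of $H_k^q$.

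The closest earlier work concerns $j=1$. In that case one asks for the clique number of $H_k^q$, which is the largest product $|A||B|$ for a set $A$ of points and a set $B$ of hyperplanes with no incidences. The standard upper bound is Haemers' eigenvalue bound \cite{Haemers}; see \cite{DSV,SAM}, and \cite[Lemma~3.1]{Zhang} for a recent use. For fixed $q$ and $k\to\infty$ it equals $(1-o(1))q^k$. The case $j=1$ of Theorem~\ref{thm:all} lowers this to $(1-1/q)q^k$. We know of no earlier work on the extremal problem for $j\ge2$. Our extremal sets are built from subspaces, as in the Bose--Burton theorem \cite{BB} for sets of points.

The proofs use three known ideas. Passing to a neighbourhood lowers the dimension by one, as in \cite[Lemma~2.8]{CH}. A set that is almost closed under addition is close to a subgroup \cite{Fournier}. An exact result can be reached by first finding the approximate structure, which is Simonovits' stability method \cite{Simonovits}. The main new steps are an inequality for quotients (Lemma~\ref{lem:quotient}) and the analysis of $j=3$ by random subspaces (Lemma~\ref{lem:three}).

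Section~\ref{sec:notation} fixes notation and states the problem. Section~\ref{sec:extremal} turns it into a question about antiflags, and Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Problem Statement}\label{sec:notation}

\subsection{Notation and Preliminaries}

Digraphs have no loops. We write $|G|$ for the number of vertices of $G$, and $G[S]$ for the subgraph induced by $S$. We write $G\preccurlyeq H$ if there is a homomorphism from $\compl G$ to $\compl H$.

Let $q$ be a prime power, $V=\F_q^k$ and $[j]=(q^j-1)/(q-1)$. For a vector space $U$, let $P(U)$ be the set of its one-dimensional subspaces. A \emph{point} is a member of $P(V)$, and a \emph{line} is a two-dimensional subspace of $V$. A \emph{hyperplane} is a member of $P(V^*)$, identified with its kernel. We write $x\perp y$ if the point $x$ lies on the hyperplane $y$. The annihilator of a subspace $U$ is $U^\perp$.

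We need the usual second-moment form of the eigenvalue bound.

\begin{lemma}\label{lem:variance}
Let $w$ be a real function on the hyperplanes, with sum $w_0$. Then
\[
\sum_{x\in P(V)}\Big(q\sum_{y:\,x\perp y}w(y)-w_0\Big)^2\le q^k\sum_y w(y)^2 .
\]
The same holds with points and hyperplanes exchanged.
\end{lemma}
\begin{proof}
For a uniformly random vector $u\in V$, the events $\inner uy=0$ have probability $1/q$ and are pairwise independent. Hence the squared expression has mean $(q-1)\sum_y w(y)^2$ over the $q^k$ vectors. Each point is spanned by $q-1$ of these vectors.
\end{proof}

By the Cauchy--Schwarz inequality, for a set $A$ of points and a set $B$ of hyperplanes it follows that
\begin{equation}\label{eq:mixing}
\Big|\#\{(x,y)\in A\times B: x\not\perp y\}-(1-1/q)|A||B|\Big|\le q^{k/2-1}\sqrt{|A||B|}.
\end{equation}

\subsection{Problem Statement}

Each vertex of $G$ is a receiver that wants its own message and knows the messages of its out-neighbours. The rate of a code is the length of the broadcast divided by the length of one message. Let $\ind(G)$ be the infimum of the rates of all valid codes over all finite alphabets. Thus $\ind(G)\le\lind_q(G)$.

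Serving only a set $S$ of receivers is the same as coding for $G[S]$. In one direction the sender ignores the other messages. In the other direction we fix those messages to constants.

\begin{definition}
For real $r$ with $1\le r\le k$, let
\[
\rho_q(k,r)=\inf_{G:\ \lind_q(G)\le k}\ \max\Big\{\frac{|S|}{|G|}:\ \ind(G[S])\le r\Big\}.
\]
\end{definition}

Our problem is to determine $\rho_q(k,r)$. The only fact about general codes that we use is the acyclic bound.

\begin{theorem}[see \cite{BBJK}]\label{thm:acyclic}
If $G$ has an induced acyclic subgraph with $t$ vertices, then $\ind(G)\ge t$.
\end{theorem}

This holds over every alphabet. Once the other messages are fixed, the broadcast determines the $t$ messages one after another.

\section{An Extremal Formulation of the Problem}\label{sec:extremal}

\begin{framed}
\begin{construction}[The digraph $H_k^q$ of \cite{EJ1,EJ2}]
The vertices are the $[k]q^{k-1}$ antiflags $(x,y)$, where $x\not\perp y$. There is an arc from $(x,y)$ to $(x',y')$ in the complement $\compl{H_k^q}$ exactly when $x\perp y'$.
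\end{construction}
\end{framed}

\begin{theorem}[{see \cite[Theorem~2]{EJ1} and \cite[Lemma~1]{EJ2}}]\label{thm:universal}
We have $\lind_q(G)\le k$ if and only if $G\preccurlyeq H_k^q$. The group $GL(V)$ acts on $H_k^q$ by automorphisms, transitively on the vertices.
\end{theorem}

\begin{definition}
A \emph{chain} of length $t$ is a sequence of antiflags $(x_1,y_1),\dots,(x_t,y_t)$ with $x_a\perp y_b$ whenever $a<b$. For a set $S$ of antiflags, $\tau(S)$ is the greatest length of a chain in $S$, and $\sigma(S)=|S|/q^{k-1}$. Let $M_j=M_j(q)$ be the supremum of $\sigma(S)$ over all $k$ and all $S$ with $\tau(S)\le j$.
\end{definition}

Chains are exactly the induced acyclic subgraphs of $H_k^q$, suitably ordered. Exchanging points with hyperplanes and reversing the order preserves chains. We refer to this symmetry as \emph{duality}.

\begin{lemma}\label{lem:reduction}
We have $\rho_q(k,r)\le M_{\lfloor r\rfloor}/[k]$. If $\lind_q(H_k^q[S])\le r$, then $\rho_q(k,r)\ge\sigma(S)/[k]$.
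\end{lemma}
\begin{proof}
For the first claim, take $G=H_k^q$ and apply Theorem~\ref{thm:acyclic}. The second is the averaging argument of \cite[Proposition~1.22]{HN}, as used in \cite{EJ2}. Let $\phi:\compl G\to\compl{H_k^q}$ be a homomorphism, and choose $g\in GL(V)$ uniformly at random. The set $\phi^{-1}(gS)$ has expected size $|G|\sigma(S)/[k]$. By Theorem~\ref{thm:universal}, it induces a subgraph of linear index at most $r$.
\end{proof}

For subspaces $U\subseteq V$ and $W\subseteq V^*$, let $R(U,W)$ be the set of antiflags in $P(U)\times P(W)$. Suppose that the pairing of $U$ with $W$ has rank $t$. Then $U/(U\cap W^\perp)$ and $W/(W\cap U^\perp)$ are dual spaces of dimension $t$. Passing to these quotients maps $R(U,W)$ onto the vertex set of $H_t^q$, and preserves both incidence and non-incidence. Every fibre has size $q^{\dim U+\dim W-2t}$. Therefore
\begin{equation}\label{eq:R}
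\sigma(R(U,W))=[t]\,q^{-e},\qquad e=\dim U^\perp-\dim(U^\perp\cap W).
\end{equation}

\begin{definition}
The set $R(U,W)$ is \emph{standard of rank $j$} if $t=j$ and $e=0$. Equivalently, $U^\perp\subseteq W$ and $\dim U+\dim W=k+j$.
\end{definition}

Standard sets of rank $j$ exist for all $k\ge j$: take $\dim U=j$ and $W=V^*$. They have $\sigma=[j]$, $\tau=j$ and linear index $j$. Hence $M_j\ge[j]$, and $\rho_q(k,j)$ is at least the fraction \eqref{eq:fraction}.

\section{Main results}\label{sec:main}

Throughout this section $S$ is a non-empty set of antiflags. We let $A$ and $B$ be the sets of points and of hyperplanes that occur in $S$. We put $S(x)=\{y:(x,y)\in S\}$ and $d(x)=|S(x)|$, and define $S(y)$ and $d(y)$ dually. All constants implied by $O(\cdot)$ are absolute.

\subsection{A Bound for All Parameters}

For a point $x$, let $S/x$ be the set of antiflags of $V/x$ that are images of pairs $(v,y)\in S$ with $x\perp y$. Its size is normalised in dimension $k-1$, so $\sigma(S/x)=|S/x|/q^{k-2}$.

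A chain in $S/x$ lifts to a chain in $S$ whose hyperplanes all contain $x$. If $x\in A$, we can put a member of $S$ with point $x$ in front of it. Thus
\begin{equation}\label{eq:drop}
\tau(S/x)\le\tau(S)-1\qquad(x\in A).
\end{equation}

We want an $x\in A$ for which $S/x$ is large. There are two obstacles: $x$ may lie on too few hyperplanes, and the projection may identify many antiflags. The next proof balances one against the other.

\begin{lemma}\label{lem:quotient}
Some $x\in A$ satisfies $\sigma(S)+1\le q\,(\sigma(S/x)+1)$.
\end{lemma}
\begin{proof}
Fix $v\in A$. Let $\ell$ range over the lines through $v$ that contain another point of $A$, and let $s_\ell$ be the number of these other points. Then $1\le s_\ell\le q$ and $|A|=1+\sum_\ell s_\ell$.

A hyperplane $y$ that misses $v$ meets $\ell$ in one point. Let $\xi_\ell=1$ if this point is in $A$, and $\xi_\ell=0$ otherwise. Define
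\[
Q(v,y)=|A|-q^2\sum_\ell\frac{\xi_\ell}{s_\ell}.
\]
Choose $y$ uniformly among the $q^{k-1}$ hyperplanes that miss $v$. We claim that
\begin{equation}\label{eq:local}
\E\max\{Q(v,y),0\}\le q-1 .
\end{equation}

Take representatives with $\inner vy=1$. The line spanned by $v$ and $u$ meets $y$ in the point spanned by $u-\inner uy v$. For two different lines, the corresponding values $\inner uy$ are independent and uniform. So the $\xi_\ell$ are pairwise independent, with means $s_\ell/q$.

Put $\lambda_\ell=\min\{1,q/(2s_\ell)\}$ and $\gamma_\ell=\min\{s_\ell,q-s_\ell\}$. Checking the cases $s_\ell\le q/2$ and $s_\ell>q/2$ separately gives
\[
2\lambda_\ell s_\ell-\gamma_\ell=s_\ell,\qquad
2\lambda_\ell q\le q^2/s_\ell,\qquad
\lambda_\ell^2s_\ell(q-s_\ell)\le(q-1)\gamma_\ell .
\]
Let $F=1+\sum_\ell\lambda_\ell(s_\ell-q\xi_\ell)$ and $\gamma=1+\sum_\ell\gamma_\ell$. The first two relations give $Q\le 2F-\gamma\le F^2/\gamma$. The third gives
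\[
\E F^2=1+\sum_\ell\lambda_\ell^2s_\ell(q-s_\ell)\le(q-1)\gamma .
\]
This proves \eqref{eq:local}.

Now let $x\in A$. A member of $S/x$ consists of a line $\ell$ through $x$ and a hyperplane through $x$. It has at most $s_\ell=|A\cap P(\ell)|-1$ preimages in $S$. Give each preimage the weight $1/s_\ell$ and sum over $x$. We obtain
\[
q^2\sum_{x\in A}|S/x|\ \ge\sum_{(v,y)\in S}\big(|A|-Q(v,y)\big)\ \ge\ |A||S|-|A|(q-1)q^{k-1},
\]
where the last step uses \eqref{eq:local} for each $v\in A$. So some $x\in A$ has $q\,\sigma(S/x)\ge\sigma(S)-(q-1)$.
\end{proof}

\begin{theorem}\label{thm:all}
For all $q$, $k$ and $j$, a set $S$ of antiflags with $\tau(S)\le j$ satisfies
\[
|S|\le(q^j-1)\,q^{k-1}.
\]
For $q=2$ this is attained whenever $1\le j\le k$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:quotient} and \eqref{eq:drop} give
\begin{equation}\label{eq:recursion}
M_j+1\le q\,(M_{j-1}+1).
\end{equation}
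Since $M_0=0$, we get $M_j\le q^j-1$. For $q=2$ the standard sets attain this.
\end{proof}

\subsection{Random Subspaces}

Let $1\le a\le k-1$, and let $T$ be a uniformly random subspace of $V$ of codimension $a$. Then $T^\perp$ is uniformly random of codimension $k-a$ in $V^*$. The reason for considering $T$ is the following.
\begin{quote}
$(*)$ A chain whose points lie in $T$, followed by a chain whose hyperplanes belong to $T^\perp$, is again a chain.
\end{quote}

A given point lies in $T$ with probability $p=(q^{k-a}-1)/(q^k-1)$, and $(1-1/q)q^{-a}\le p\le q^{-a}$. Any $t$ independent points all lie in $T$ with probability at most $p^t$. Suppose that $X$ counts the members of a fixed set of points that lie in $T$, and let $\theta=\E X$. Then $\E X^2\le\theta^2+\theta$. Using Cauchy--Schwarz for the last two inequalities, we get
\begin{equation}\label{eq:moments}
\operatorname{Var}X\le\theta,\qquad
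\Pr[X\ge1]\ge\frac{\theta}{1+\theta},\qquad
\theta\le\Pr[X=1]+(1+\theta)\sqrt{\Pr[X\ge2]} .
\end{equation}

Call a tuple of points \emph{good} if it is the sequence of points of a chain in $S$, and \emph{bad} otherwise. We use the same words for tuples of hyperplanes. For $0<\lambda<1/2$ put
\[
A^*=\{x:d(x)\ge\lambda|S|/|A|\},\qquad B^*=\{y:d(y)\ge\lambda|S|/|B|\}.
\]
From now on $X$ and $X^*$ are the numbers of points of $A$ and of $A^*$ in $T$, and $\theta\ge\theta^*$ are their means. So $T$ contains $X^*(X-1)$ pairs of distinct points from $A\times A^*$.

\begin{lemma}\label{lem:heavy}
We have $|A^*||B^*|\ge(1-2\lambda)|S|$. At most a fraction $\beta=q/(\lambda\sigma(S))$ of the pairs in $A\times A^*$ are bad. Consequently, the expected number of bad pairs of distinct points from $A\times A^*$ in $T$ is at most $\beta\theta\theta^*$.
\end{lemma}
\begin{proof}
At most $\lambda|S|$ members of $S$ have their point outside $A^*$, and likewise for $B^*$. This gives the first claim. A pair $(x,x')\in A\times A^*$ is bad exactly when $x$ lies on no hyperplane of $S(x')$. For fixed $x'$, Lemma~\ref{lem:variance} shows that there are at most $q^k/d(x')\le\beta|A|$ such points $x$.
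\end{proof}

\begin{lemma}\label{lem:two}
$M_2=O(q^{4/3})$.
\end{lemma}
\begin{proof}
Let $\tau(S)\le2$ and $\eta=\sigma(S)/q$. We may assume that $\eta$ exceeds a large absolute constant. By Theorem~\ref{thm:all} we have $q>\eta$, so $q$ is large too.

Take $\lambda=1/4$. Choose an integer $a$ such that $\alpha=|A^*|q^{-a}$ and $\alpha'=|B^*|q^{a-k}$ are within a factor $q$ of each other. As $\alpha\alpha'\ge\eta/2$, both numbers are at least $\sqrt{\eta/(2q)}>1/(q-1)$. Since $|A^*|,|B^*|<q^k/(q-1)$, this forces $1\le a\le k-1$. By duality assume $\alpha\ge\alpha'$. Then $\alpha\ge\sqrt{\eta/2}$, so $\theta^*\ge\alpha/2$ is large.

By Chebyshev's inequality, $X^*\ge\theta^*/2$ and $X\ge\theta/2$ except with probability $16/\alpha$. These inequalities give $X^*(X-1)\ge\theta\theta^*/8$. By Lemma~\ref{lem:heavy} and Markov's inequality, $T$ therefore contains a good pair except with probability $16/\alpha+32/\eta$.

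By \eqref{eq:moments}, $T^\perp$ contains a member of $B^*$ with probability at least $\min\{1,\alpha'\}/3$. By $(*)$, this cannot happen when $T$ contains a good pair. Hence
\[
\min\{1,\alpha'\}\le 48/\alpha+96/\eta .
\]
The right side is less than $1$, so $\alpha'<1$ and $\alpha>\eta/2$. Thus $\sqrt{\eta/(2q)}\le\alpha'\le192/\eta$, which gives $\eta=O(q^{1/3})$.
\end{proof}

\begin{corollary}\label{cor:gap}
There is an absolute constant $c<1$ such that $M_j\le c\,[j+1]$ for all $q$ and all $j\ge2$.
\end{corollary}
\begin{proof}
By \eqref{eq:recursion} and Lemma~\ref{lem:two}, $M_j=O(q^{j-2/3})$. This is at most $[j+1]/2$ once $q$ exceeds an absolute constant. For the remaining $q$, use $M_j\le q^j-1\le(1-1/q)[j+1]$.
\end{proof}

\subsection{Structure of Large Sets}

The lemmas of this subsection concern \emph{sequences} of instances, along which $q$, $k$, $j$ and $S$ may all vary. The symbols $o(\cdot)$ and $\sim$ refer to the sequence, and ``whp'' means with probability $1-o(1)$. We freely discard finitely many terms.

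\begin{definition}
A sequence of sets $S$ is \emph{nearly linear} if $|S|\sim(1-1/q)|A||B|$ and there are subspaces $U\subseteq V$ and $W\subseteq V^*$ with
\[
|A\triangle P(U)|=o(|A|),\qquad |B\triangle P(W)|=o(|B|).
\]
\end{definition}

We first show that, for large sets, this approximate structure forces the exact one.

\begin{lemma}\label{lem:clean}
Suppose that $j\ge3$, $\tau(S)\le j$, $\sigma(S)\ge[j]$ and $\sigma(S)/q\to\infty$. If the sequence is nearly linear, then $S$ is eventually standard of rank $j$.
\end{lemma}
\begin{proof}
Put $R=R(U,W)$ and $D=R\setminus S$. Since $|A||B|/q^k\ge\sigma(S)/q\to\infty$, estimate \eqref{eq:mixing} gives $|R|\sim|S|$. Also $|S\setminus R|=o(|A||B|)=o(|S|)$. Hence $|D|=o(|R|)$.

Let $t$ and $e$ be as in \eqref{eq:R}. The image of $S\cap R$ in $H_t^q$ has $\tau\le j$ and $\sigma\ge(1-o(1))[t]$. By Corollary~\ref{cor:gap}, $t\le j$. If $t<j$ or $e>0$, then $\sigma(R)\le[j]/2$, contrary to $|R|\sim|S|$. So $R$ is standard of rank $j$. In particular $|S|\ge|R|$, that is,
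\begin{equation}\label{eq:balance}
|D|\le|S\setminus R| .
\end{equation}

Let $x\in A\setminus P(U)$. Some functional $y_0\in U^\perp\subseteq W$ does not vanish on $x$. Adding multiples of $y_0$ to the second coordinate partitions $R$ into classes of size $q$. Exactly one hyperplane in each class contains $x$. So exactly $|R|/q$ members of $R$ have a hyperplane through $x$.

Those among them that belong to $S$ map injectively into $S/x$, because $x\notin P(U)$. By \eqref{eq:drop} and Corollary~\ref{cor:gap}, there are at most $c[j]q^{k-2}=c|R|/q$ of these. Therefore at least $(1-c)|R|/q$ members of $D$ have a hyperplane through $x$.

Apply Lemma~\ref{lem:variance}, with $w(y)$ the number of members of $D$ whose hyperplane is $y$. As $w(y)\le|P(U)|$, we get
\[
|A\setminus P(U)|\,\big((1-c)|R|-|D|\big)^2\le q^k\,|P(U)|\,|D| .
\]
Since $|P(U)||B|=O(|S|)$, the number of members of $S$ with a point outside $U$ is at most
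\[
|A\setminus P(U)|\,|B|=O\big(q^k|D|/|S|\big)=O\big(q|D|/\sigma(S)\big).
\]
By duality, the same bound holds for the members with a hyperplane outside $W$. So eventually $|S\setminus R|\le|D|/2$. Together with \eqref{eq:balance}, this gives $S=R$.
\end{proof}

To find the subspaces we use a standard additive argument (compare \cite{Fournier}). We include its proof to show that it is uniform in $q$ and $k$.

\begin{lemma}\label{lem:additive}
Let $Y,Z\subseteq V$ be non-empty, with $Z$ closed under non-zero scalars and $|Y|\le(1+o(1))|Z|$. Suppose that $u+z\in Y$ for all but $o(|Y||Z|)$ pairs $(u,z)\in Y\times Z$. Then $|Y|\sim|Z|$, and there are a subspace $L$ and a vector $u\in Y$ such that $Z\triangle L$ and $Y\triangle(u+L)$ have size $o(|Z|)$.
\end{lemma}
\begin{proof}
For $z\in V$, let $f(z)$ be the fraction of $u\in Y$ with $u+z\in Y$. Then $\sum_{z\in V}f(z)=|Y|$ and $f(z-z')\ge f(z)+f(z')-1$.

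There is a set $Z'\subseteq Z$ with $|Z'|\sim|Z|$ on which $f\ge1-o(1)$ uniformly. Put $L=Z'-Z'$. Then $f\ge1-o(1)$ on $L$ too, so
\[
|L\cup Z'|\le(1+o(1))|Y|\le(1+o(1))|Z'| .
\]
As $|L|\ge|Z'|$, we conclude that $|Y|\sim|Z|\sim|L|$ and $|Z\triangle L|=o(|Z|)$.

In particular $|L|<\frac32|Z'|$. For $a,b\in Z'$, the subsets $a-Z'$ and $b-Z'$ of $L$ thus share more than $|Z'|/2$ elements. So for each $g\in L$, more than half of the $z\in Z'$ have $z+g\in Z'$. Given $g,g'\in L$, some $z$ works for both, and then $g-g'=(z+g)-(z+g')\in L$. Hence $L$ is an additive group.

For a scalar $\mu\ne0$ we have $|Z\triangle\mu L|=|Z\triangle L|$. So the subgroup $L\cap\mu L$ contains more than half of $L$, and $\mu L=L$. Thus $L$ is a subspace. Finally, take $u\in Y$ such that $u+z\in Y$ for all but $o(|Z|)$ elements $z\in Z$.
\end{proof}

The next lemma is the induction step. Its hypothesis forces almost every fibre of the projections to be full.

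\begin{lemma}\label{lem:step}
Suppose that $\tau(S)\le j$, $\sigma(S)/q\to\infty$ and $\sigma(S)\ge(1-o(1))\,qM_{j-1}$. Then the sequence is nearly linear.
\end{lemma}
\begin{proof}
For $y\in B$, let $n(y)$ be the number of points of $A$ on $y$. Choose $y$ with probability $d(y)/|S|$. As $d(y)\le|A|$, Lemma~\ref{lem:variance} gives
\[
\E\Big(\frac{q\,n(y)}{|A|}-1\Big)^2\le\frac{q^k}{|S|}=o(1).
\]
So $n(y)\sim|A|/q$ whp, and $\sum_y n(y)d(y)\ge(1-o(1))|A||S|/q$.

For fixed $y$, consider the pairs $(x,\ell)$ where $x\in A$ lies on $y$, and $\ell$ is a line through $x$ that meets $S(y)$. Let $m(y)$ be their number. Such a line has $q$ points off $y$; suppose that $t_\ell$ of them are in $S(y)$. Then
\[
\Delta(y):=\sum_{(x,\ell)}(q-t_\ell)=q\,m(y)-n(y)d(y)\ge0 .
\]
By \eqref{eq:drop} and the hypothesis,
\[
\sum_y m(y)=\sum_{x\in A}|S/x|\le|A|M_{j-1}q^{k-2}\le(1+o(1))|A||S|/q^2 .
\]
Hence $\sum_y\Delta(y)=o(|A||S|/q)$. By Markov's inequality, there is a set $B'\subseteq B$ of probability $1-o(1)$ on which, uniformly, $n(y)\sim|A|/q$ and $\Delta(y)=o(n(y)d(y))$.

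Take any $y\in B'$ and fix a functional representing it. Let $Y$ consist of the vectors $u$ with $\inner uy=1$ that span points of $S(y)$. Let $Z$ consist of all vectors that span points of $A$ on $y$. Then
\[
|Y|=d(y)\le|A|-n(y)\sim(q-1)n(y)=|Z| .
\]
The number of pairs $(u,z)\in Y\times Z$ with $u+z\notin Y$ is
\[
\sum_{(x,\ell)}t_\ell(q-t_\ell)\le(q-1)\Delta(y)=o(|Y||Z|).
\]
Lemma~\ref{lem:additive} now gives $L$ and $u$, and shows that $d(y)\sim(1-1/q)|A|$. So all but $o(|A|)$ points of $A$ lie on $y$ or in $S(y)$.

More than half of $L$ lies in the kernel of $y$, hence all of it does. Put $U=L+\F_qu$. The points of $U$ on $y$ are those of $L$, and its other points correspond bijectively to the vectors of $u+L$. Therefore $|A\triangle P(U)|=o(|A|)$.

Duality gives the subspace $W$. It also gives a set $A'\subseteq A$ that carries all but $o(|S|)$ members of $S$, and on which $d(x)\sim(1-1/q)|B|$. Summing degrees,
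\[
|S|\sim(1-1/q)|A||B'|\sim(1-1/q)|A'||B| .
\]
Almost all of $S$ lies in $A'\times B'$, so \eqref{eq:mixing} gives $|S|\le(1+o(1))(1-1/q)|A'||B'|$. It follows that $|A'|\sim|A|$, and hence $|S|\sim(1-1/q)|A||B|$.
\end{proof}

For large $q$ the induction cannot start at $j=1$ or $j=2$, as Theorem~\ref{thm:small} will show. We treat $j=3$ directly.

\begin{lemma}\label{lem:three}
Suppose that $q\to\infty$, $\tau(S)\le3$ and $\sigma(S)\ge[3]$. Then the sequence is nearly linear.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:heavy} with $\lambda=q^{-1/2}$. Then $\beta\le q^{-1/2}$ and
\begin{equation}\label{eq:product}
|A^*||B^*|\ge(1-o(1))\,q^{k+1}.
\end{equation}

\emph{Step 1: $T$ and $T^\perp$ are rarely both rich.} Let $\mathcal A$ be the event that $X^*\ge1$ and $X\ge2$. Let $\mathcal B$ be the dual event for $B^*$, $B$ and $T^\perp$. We claim that, for any choice of $a$,
\begin{equation}\label{eq:exclusive}
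\Pr[\mathcal A\cap\mathcal B]=o(1).
\end{equation}

Put $\delta=q^{-1/8}$. Apart from an event of probability $o(1)$, the event $\mathcal A$ implies $X^*\ge\delta\theta^*$ and $X-1\ge\delta\theta$. Indeed, each inequality is automatic when its right side is at most $1$. Otherwise the relevant mean exceeds $1/\delta$, and Chebyshev's inequality applies.

By Lemma~\ref{lem:heavy}, whp fewer than $\delta^2\theta\theta^*$ of the $X^*(X-1)$ pairs in $T$ are bad. So, apart from an event of probability $o(1)$, $\mathcal A$ implies that $T$ contains a good pair. The dual statement holds for $\mathcal B$. By $(*)$, good pairs in both $T$ and $T^\perp$ would give a chain of length $4$. This proves \eqref{eq:exclusive}.

\emph{Step 2: the sizes of $A$ and $B$.} Choose the integer $n$ with $q^{-1/2}<|A^*|q^{-n}\le q^{1/2}$. By \eqref{eq:product}, $|B^*|q^{n-k}\ge(1-o(1))q^{1/2}$. Since $|A^*|,|B^*|<q^k/(q-1)$, these inequalities imply $2\le n\le k-1$.

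For $a=n$, the event $\mathcal B$ holds whp, so $\Pr[\mathcal A]=o(1)$. In particular $\Pr[X^*\ge2]=o(1)$, and \eqref{eq:moments} gives $|A^*|\le(1+o(1))q^n$. For $a=n-1$, the event $\mathcal A$ holds whp, and the dual argument gives $|B^*|\le(1+o(1))q^{k-n+1}$. By \eqref{eq:product}, both bounds are asymptotic equalities.

Return to $a=n$. Now $\theta^*\sim1$, so \eqref{eq:moments} shows that $X^*=1$ whp. As $\Pr[\mathcal A]=o(1)$, also $X=1$ whp, and \eqref{eq:moments} gives $\theta\sim1$. Arguing dually for $a=n-1$, we obtain
\[
|A|\sim|A^*|\sim q^n,\qquad |B|\sim|B^*|\sim q^{k-n+1}.
\]
We also obtain that, for $a=n-1$, whp $T^\perp$ contains exactly one member of $B$. Since $q^{k+1}\le|S|\le|A||B|$, we have $|S|\sim|A||B|\sim(1-1/q)|A||B|$.

\emph{Step 3: almost all triples are good.} From now on let $a=n-1$. Then $p|A|\sim q$, and $X\sim q$ whp. Only $o(|A|^2)$ pairs in $A\times A$ are bad, so whp $T$ contains $(1-o(1))q^2$ good pairs.

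All but $o(|A|)$ points $x_3\in A$ satisfy $d(x_3)\ge(1-o(1))|B|$, with a uniform error term. Fix such a point. The expected number of members of $B\setminus S(x_3)$ in $T^\perp$ is $o(1)$. So whp $T^\perp$ contains a member of $S(x_3)$. In that event, $(*)$ shows that $(x_1,x_2,x_3)$ is good for every good pair $(x_1,x_2)$ in $T$.

A good pair lies in $T$ with probability at most $p^2$. Hence at least $(1-o(1))q^2/p^2\sim|A|^2$ good triples end in $x_3$. Thus only $o(|A|^3)$ triples in $A^3$ are bad.

\emph{Step 4: $A$ is close to a subspace.} By Step~3, the expected number of bad triples of independent points of $A$ in $T$ is $o(q^3)$. Whp $T^\perp$ contains a member of $B$. In that case $T$ contains no good triple, by $(*)$ and $\tau(S)\le3$. So whp $T$ contains only $o(q^3)$ independent triples from $A$. It therefore contains $(1-o(1))q^3$ ordered triples of distinct collinear points of $A$.

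Each such triple lies in $T$ with probability at most $p^2$. Hence $A$ has at least $(1-o(1))q|A|^2$ of them.

Let $Z$ be the set of vectors that span points of $A$, so that $|Z|=(q-1)|A|$. Each collinear triple $(x_1,x_2,x_3)$ gives $q-1$ pairs $(u,z)$ such that $u$, $z$ and $u+z$ span $x_1$, $x_2$ and $x_3$. So $u+z\in Z$ for $(1-o(1))|Z|^2$ pairs in $Z\times Z$. Lemma~\ref{lem:additive} with $Y=Z$ gives the subspace $U$, and duality gives $W$.
\end{proof}

\subsection{The Exact Bound}

\begin{theorem}\label{thm:exact}
There is a finite set $\mathcal E$ of pairs $(q,j)$ with the following property. If $k\ge j\ge3$ and $(q,j)\notin\mathcal E$, then every set $S$ of antiflags with $\tau(S)\le j$ satisfies
\[
|S|\le\frac{q^j-1}{q-1}\,q^{k-1}.
\]
Equality holds if and only if $S$ is standard of rank $j$.
\end{theorem}
\begin{proof}
Call $(q,j)$ \emph{exact} if, in every dimension, each set with $\tau\le j$ and $\sigma\ge[j]$ is standard of rank $j$. Then $M_j=[j]$. We must show that all but finitely many pairs with $j\ge3$ are exact.

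By Lemmas~\ref{lem:three} and~\ref{lem:clean}, the pair $(q,3)$ is exact for all large $q$.

Next, there is an absolute $\varepsilon\in(0,1)$ such that $S$ is standard of rank $j$ whenever
\begin{equation}\label{eq:criterion}
j\ge3,\qquad [j]\ge q/\varepsilon,\qquad \tau(S)\le j,\qquad \sigma(S)\ge\max\{[j],\,(1-\varepsilon)qM_{j-1}\}.
\end{equation}
Otherwise, counterexamples with $\varepsilon\to0$ would contradict Lemmas~\ref{lem:step} and~\ref{lem:clean}.

Let $j\ge3$ and $[j]\ge q/\varepsilon$. Since $q[j-1]<[j]$, criterion \eqref{eq:criterion} has two consequences:
\begin{enumerate}
\item[(a)] if $M_{j-1}=[j-1]$, then $(q,j)$ is exact;
\item[(b)] $M_j/[j]\le\max\{1,\,(1-\varepsilon)M_{j-1}/[j-1]\}$.
\end{enumerate}
For large $q$, the condition $[j]\ge q/\varepsilon$ holds for all $j\ge3$. So (a) gives exactness for all $j\ge3$, by induction from $j=3$.

For each of the finitely many other $q$, the condition holds for all large $j$. By Theorem~\ref{thm:all}, $M_j/[j]\le q-1$. Hence (b) brings this ratio down to $1$ in finitely many steps, and after that (a) applies.
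\end{proof}

Lemma~\ref{lem:reduction} now answers the coding question.

\begin{corollary}\label{cor:coding}
Let $1\le r\le k$ and $j=\lfloor r\rfloor$. Then
\[
\frac{q^j-1}{q^k-1}\le\rho_q(k,r)\le(q-1)\,\frac{q^j-1}{q^k-1}.
\]
The left inequality is an equality if $q=2$, and also if $j\ge3$ and $(q,j)\notin\mathcal E$.
\end{corollary}

In these two cases the optimal guarantee is achieved by a scalar linear code over the original field, and the fractional part of $r$ is of no use. In the same cases we can evaluate the quantity from \cite{EJ2}. If $K$ receives a homomorphism from $\compl{H_j^q}$ and contains no transitive tournament on $j+1$ vertices as a subgraph, then $N(\compl{H_k^q},K)=[j]q^{k-1}$.

\subsection{One or Two Transmissions}

For $j\le2$, conics can do better than subspaces. The first example below is the familiar one of a conic and its external lines.

\begin{theorem}\label{thm:small}
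Let $k\ge3$. Then
\[
\rho_q(k,1)\ge\frac{q^2-1}{2q}\cdot\frac1{[k]},\qquad
\rho_q(k,2)\ge\Big(\frac98-o(1)\Big)\frac{[2]}{[k]},
\]
where $o(1)$ refers to $q\to\infty$, uniformly in $k$. So \eqref{eq:fraction} is not optimal for $j=1$ and $q\ge3$, nor for $j=2$ and large $q$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to find sets of antiflags with the required $\sigma$ and linear index. We may assume $k=3$. Indeed, an example in a three-dimensional subspace of $V$ lifts to $V$ by extending its functionals in all possible ways. This preserves $\sigma$ and does not increase the linear index.

A non-singular conic has $q+1$ points and is missed by $q(q-1)/2$ lines. The antiflags formed by these points and lines are a clique of $H_3^q$, with $\sigma=(q^2-1)/(2q)$. This gives the first bound.

For the second, let $C_1,C_2,C_3$ be the images of a fixed conic under independent uniformly random elements of $GL_3(\F_q)$. Put $(x,y)$ in $S$ if there are indices $a\ne b$ such that $x\in C_a$ and $y$ misses both conics $C_i$ with $i\ne b$. Fix such a pair $(a,b)$ for each member of $S$.

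Let $p_1,p_2,p_3$ be distinct points of $\F_q^2$, and map $(x,y)$ to the antiflag $(p_a,p_b^\perp)$. Suppose that $(x',y')\in S$ has indices $(a',b')$ and that $x\perp y'$. Then $y'$ meets $C_a$, so $b'=a$. Hence the map is a homomorphism to $\compl{H_2^q}$, and $S$ has linear index at most $2$.

Fix an antiflag $(x,y)$ and an index $a$. By transitivity on antiflags, the probability that $x\in C_a$ and $y$ misses $C_a$ is $(1+o(1))/(2q)$. Independently, $y$ misses at least one of the other two conics with probability $3/4+o(1)$. The point $x$ lies on two of the conics with probability $O(q^{-2})$. So $(x,y)\in S$ with probability $(9/8+o(1))/q$. Some choice of the conics therefore has $\sigma(S)\ge(9/8-o(1))q$.
\end{proof}

In particular, for $k\ge3$ the clique number of $H_k^q$ lies between $\frac12(q^2-1)q^{k-2}$ and $(q-1)q^{k-1}$. The lower bound is twice that of \cite[Lemma~3]{EJ2}.

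\section{Conclusion}\label{sec:conclusion}

We asked what fraction of the receivers can always be served when a linear index code of length $k$ over $\F_q$ is replaced by an arbitrary code of rate $j$. The answer is $(q^j-1)/(q^k-1)$ when $q=2$, and when $j\ge3$ with at most finitely many exceptional pairs $(q,j)$. In these cases $H_k^q$ is a worst instance, and its acyclic subgraphs are the only obstruction needed.

Two questions remain. First, our proof gives no explicit bound on the exceptional set $\mathcal E$, and we do not know whether it can be taken to be empty. Second, Theorem~\ref{thm:small} and Lemma~\ref{lem:two} place $M_2$ between $(9/8-o(1))q$ and $O(q^{4/3})$, and we have not determined its order of growth.

\end{document}
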